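# A SHORT PROOF OF THE COMPLEXITY BOUND FOR MATRIX BALANCING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an $n\times n$ nonnegative matrix, $n\ge2$, with zero diagonal, $m$ positive entries and a strongly connected graph. Let $v$ be the ratio of its least positive entry to the sum of its entries. Kalantari, Khachiyan, and Shokoufandeh used the ellipsoid method to balance $A$ to a relative error $\varepsilon\in(0,1)$, with a stated bound of $O(n^2m\ln(\frac n\varepsilon\ln\frac1v))$ arithmetic operations on $O(\ln\frac{n}{\varepsilon v})$-bit numbers. We give an elementary, self-contained proof of their theorem, rounding included. It rests on one explicit scaling step, which costs $O(m)$ operations and shrinks a norm of the imbalance by the factor $1-1/(128n^2)$, whatever the sizes of the entries. No convex program is solved, and the existence of an exact balancing is never used.

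**Keywords:** Matrix Balancing, Diagonal Similarity Scaling, Cuts, Linear Convergence, Bit Complexity.

## 1. Introduction.

For a real $n\times n$ matrix $B$, the vector of column sums minus row sums is

$$d(B)=B^T\mathbf 1-B\mathbf 1 .$$

A nonnegative matrix $B$ is *balanced* when $d(B)=0$. The balancing problem asks, given a nonnegative $A$, for a positive diagonal $X$ that makes $XAX^{-1}$ balanced. It goes back to Osborne [11], who used it to prepare matrices for eigenvalue computations. The matrices that admit such an $X$ were characterized by Eaves, Hoffman, Rothblum, and Schneider [7].

Throughout, $n\ge2$, and $A=(a_{ij})$ is nonnegative with zero diagonal. Its graph $G_A$ has the vertices $1,\dots,n$ and the arc set $E=\{(i,j):a_{ij}>0\}$, and is assumed strongly connected. We write

$$m=|E|,\qquad a_{\min}=\min_{(i,j)\in E}a_{ij},\qquad \sigma=\sum_{(i,j)\in E}a_{ij},\qquad v=a_{\min}/\sigma .$$

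Thus $n\le m\le n^2$ and $v\le1/2$. A norm without a subscript is Euclidean.

**Definition 1.** A nonnegative matrix $B$ is *balanced to the absolute error* $\varepsilon$ if $\|d(B)\|\le\varepsilon$. It is *balanced to the relative error* $\varepsilon$ if $\|d(B)\|\le\varepsilon\,\mathbf 1^TB\mathbf 1$.

Our subject is the main theorem of Kalantari, Khachiyan, and Shokoufandeh [9, Theorem 5]:

*For $A$ as above and $\varepsilon\in(0,1)$, one can compute $X=\mathrm{diag}(e^{w_1},\dots,e^{w_n})$ such that $XAX^{-1}$ is balanced to the relative error $\varepsilon$ and to the absolute error $e\sigma\varepsilon$, using $O(n^2m\ln(\frac n\varepsilon\ln\frac1v))$ arithmetic operations on $O(\ln\frac n{\varepsilon v})$-bit numbers.*

The proof in [9] shows that the convex function $\ln\sum a_{ij}e^{w_i-w_j}$ has a minimizer, bounds its size, carries out a sensitivity analysis, and invokes the ellipsoid method. The sensitivity analysis can be replaced by a short descent inequality, such as that of Ostrovsky, Rabani, and Yousefi [12, Lemma 3]. That shortened proof still rests on the ellipsoid method and its analysis in finite precision. Moreover, a standard ellipsoid update costs order $n^2$ operations, so it gives $n^4$ in place of $n^2m$. This is the form in which the theorem is usually quoted [1, 12].

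Cohen, Mądry, Tsipras, and Vladu [4] obtained a better dependence on $n$ and $m$ through Newton and interior-point methods built on fast Laplacian solvers. Osborne's iteration is elementary, but its bounds are polynomial in $1/\varepsilon$ [1, 3, 12], and this cannot be avoided [12]. For the related problem of scaling to prescribed row and column sums, Rote and Zachariasen [13] gave a network flow algorithm.

We prove the theorem with the factor $n^2m$, and in a slightly stronger form (Theorem 3). Let

$$p(B)=\max\{d(B),0\},$$

the maximum being taken in each coordinate. The proof has two parts. Theorem 1 says:

*For any nonnegative $B$, an explicit diagonal similarity multiplies $\|p(B)\|$ by at most $1-1/(128n^2)$.*

Theorem 2 says:

*For $A$ as above, a shortest path computation with bisection finds a scaling whose largest entry is within a factor $4$ of the least possible.*

Starting from that scaling and repeating the step gives the result. The only outside tool is the Bellman–Ford procedure [2], which we recall where it is used.

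The closest precedent for Theorem 1 is the algorithm of Linial, Samorodnitsky, and Wigderson [10] for prescribed row and column sums. It rescales the indices on one side of the largest gap in the error vector, and measures progress in the Euclidean norm. Dadush and Ramachandran [5] sharpened it to $O(n^3\ln(n/\varepsilon))$ iterations, and Duan and Mehlhorn [6] use a similar device for market equilibria. Steps inversely proportional to the weight of a cut occur in the Laplacian solver of Henzinger, Jin, Peng, and Williamson [8]. What appears to be new here is the use of $n$ gaps in a single step, which saves the factor $n$ that the theorem requires. Theorem 2 is a rounded form of the classical link between diagonal similarity and maximum cycle means; see Schneider and Schneider [14]. The use of a combinatorial starting point, and of floating-point scaling factors, also follows [10].

Section 2 treats the scaling step and Section 3 the starting point. Section 4 accounts for rounding and concludes the proof.

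## 2. A Contracting Scaling Step.

Regard $b_{ij}$ as the weight of the arc $(i,j)$. Adding $\tau$ to this weight adds $\tau$ to $d_j(B)$ and subtracts $\tau$ from $d_i(B)$. Hence, for every vertex set $S$,

$$\sum_{i\in S}d_i(B)=(\text{weight entering }S)-(\text{weight leaving }S).\tag{2.1}$$

In particular the coordinates of $d(B)$ sum to zero, and so

$$\|d(B)\|\le\|d(B)\|_1=2\|p(B)\|_1\le2\sqrt n\,\|p(B)\|.\tag{2.2}$$

**Theorem 1.** *Let $B$ be an $n\times n$ nonnegative matrix with at most $m$ positive entries, where $m\ge n$. In $O(m)$ operations one can compute $Z=\mathrm{diag}(z_1,\dots,z_n)$, with $1\le z_i\le2$, such that*

$$\|p(ZBZ^{-1})\|\le(1-\kappa)\|p(B)\|,\qquad \kappa=\frac1{128n^2}.\tag{2.3}$$

**Proof.** Write $d=d(B)$, $p=p(B)$ and $D=\max_ip_i$. If $D=0$, take $Z=I$. Otherwise cut $[0,D]$ into $2n$ intervals of length $\gamma=D/(2n)$. At least $n$ of them have no $p_i$ in their interior. Choose $n$ such intervals, with midpoints $t_1<\dots<t_n$, so that

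$$|p_i-t_k|\ge\gamma/2\quad\text{for all }i,k.\tag{2.4}$$

Let $S_k=\{i:p_i>t_k\}$, and let $c_k$ be the total weight of the arcs with exactly one end in $S_k$. The step is

$$z_i=1+\sum_{k:\,i\in S_k}h_k,\qquad h_k=\frac{\gamma}{8c_k}.\tag{2.5}$$

By (2.1), $c_k\ge\sum_{i\in S_k}d_i\ge D$. Therefore $1\le z_i\le1+n\gamma/(8D)\le2$.

The step changes the weight of $(i,j)$ by $b_{ij}(z_i-z_j)/z_j$. By (2.5), this is a sum of one term $+h_kb_{ij}/z_j$ for each $S_k$ that the arc leaves, and one term $-h_kb_{ij}/z_j$ for each $S_k$ that it enters. In either case the effect on $d$ is to move the amount $h_kb_{ij}/z_j$ from the end inside $S_k$ to the end outside. The total moved out of $S_k$ by these terms lies between $h_kc_k/2=\gamma/16$ and $h_kc_k=\gamma/8$. Collecting the terms for each $k$, we get

$$d(ZBZ^{-1})=d+u,\qquad u=u^1+\dots+u^n,$$

where $u^k$ is nonpositive on $S_k$, nonnegative off $S_k$, and satisfies

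$$\sum_iu_i^k=0,\qquad |u_i^k|\le\gamma/8,\qquad \|u^k\|_1\ge\gamma/8.\tag{2.6}$$

We compare $p^Tu$ and $\|u\|^2$ with the single quantity

$$W=\sum_{i,k}|u_i^k|\,|p_i-t_k|.$$

Since $u^k$ sums to zero, and its signs are opposite to those of $p_i-t_k$,

$$p^Tu=\sum_{i,k}(p_i-t_k)u_i^k=-W.\tag{2.7}$$

The midpoints are at least $\gamma$ apart. So for $r\ge\gamma/2$, at most $2r/\gamma+1\le4r/\gamma$ of them lie within distance $r$ of $p_i$. Expand $u_i^2$ and charge each product $u_i^ku_i^l$ to the index whose midpoint is farther from $p_i$. By (2.4) and (2.6),

$$u_i^2\le2\sum_k|u_i^k|\sum_{l:\,|p_i-t_l|\le|p_i-t_k|}|u_i^l|\;\le\;2\sum_k|u_i^k|\cdot\frac{4|p_i-t_k|}{\gamma}\cdot\frac\gamma8 .$$

Summing over $i$ gives

$$\|u\|^2\le W.\tag{2.8}$$

Again by (2.4) and (2.6), and because $\|p\|^2\le nD^2$,

$$W\ge n\cdot\frac\gamma8\cdot\frac\gamma2=\frac{D^2}{64n}\ge\frac{\|p\|^2}{64n^2}.\tag{2.9}$$

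As $d\le p$, we have $\max\{d_i+u_i,0\}\le|p_i+u_i|$. Now (2.7)–(2.9) yield

$$\|p(ZBZ^{-1})\|^2\le\|p+u\|^2\le\|p\|^2-W\le(1-2\kappa)\|p\|^2,$$

and (2.3) follows.

It remains to count operations. One division with rounding locates each $p_i$ among the intervals, so no sorting is needed. The sets $S_k$ are nested. Each arc therefore contributes to $c_k$ for a run of consecutive $k$, and so to at most two of the differences $c_k-c_{k-1}$, where $c_0=0$. One pass over the arcs finds these differences. Their partial sums are the $c_k$, and the $z_i-1$ are partial sums of the $h_k$. □

## 3. The Starting Point.

Multiplying $A$ by a positive constant affects neither $v$ nor the statement to be proved. Using a power of $2$, we assume from now on that $1\le a_{\min}<2$.

**Theorem 2.** *For $A$ as above, $O(nm\ln\ln\frac4v)$ operations suffice to find integers $\lambda,y_1,\dots,y_n$ such that $\rho=2^{\lambda-1}$ and $X_0=\mathrm{diag}(2^{y_1},\dots,2^{y_n})$ have the following properties.*

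(i): *Every entry of $X_0AX_0^{-1}$ is less than $4\rho$.*

(ii): *For every positive diagonal $X$, some entry of $XAX^{-1}$ exceeds $\rho$.*

**Proof.** For $(i,j)\in E$ let $\ell_{ij}=\lfloor\log_2a_{ij}\rfloor$, and let $L=\max\ell_{ij}$. Then $0\le\ell_{ij}\le L\le\log_2(2/v)$. Each $\ell_{ij}$ is the position of a leading bit, and bisection finds it in $O(\ln\ln\frac4v)$ operations. For an integer $\lambda$, consider the system in real unknowns

$$\ell_{ij}+y_i-y_j\le\lambda,\qquad(i,j)\in E.\tag{3.1}$$

The Bellman–Ford procedure tests it in $O(nm)$ operations. Start with $y=0$, and make $n$ passes over $E$, replacing $y_j$ by $\max\{y_j,\,y_i+\ell_{ij}-\lambda\}$. If (3.1) is solvable, no cycle has positive length under the arc lengths $\ell_{ij}-\lambda$. Each $y_j$ then ends as the greatest length of a possibly empty walk into $j$, and this $y$ is an integer solution.

The system is solvable for $\lambda=L$. It is unsolvable for $\lambda=-1$, since $G_A$ has a cycle. Bisection finds the least integer $\lambda$ for which it is solvable, together with an integer solution $y$. All integers that the tests produce are $O(nm(L+1))$ in absolute value.

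Now $a_{ij}2^{y_i-y_j}<2^{\lambda+1}=4\rho$, which is (i). Given $X=\mathrm{diag}(x_1,\dots,x_n)$, the vector $(\log_2x_i)$ violates (3.1) with $\lambda-1$ in place of $\lambda$. On a violated arc, $a_{ij}x_i/x_j>2^{\lambda-1}=\rho$, which is (ii). □

Applying (ii) to $X$ and to $I$ gives $\rho\le\mathbf 1^TXAX^{-1}\mathbf 1$ and $\rho\le\sigma$. One inequality therefore controls both kinds of error.

**Corollary 1.** *If $B=XAX^{-1}/\rho$ satisfies $\|d(B)\|\le\varepsilon$, then $XAX^{-1}$ is balanced to the relative error $\varepsilon$ and to the absolute error $\sigma\varepsilon$.* □

**Remark 1.** In exact arithmetic this finishes the argument. The matrix $B_0=X_0AX_0^{-1}/\rho$ has $\|p(B_0)\|\le4m$. By (2.2) and (2.3), $O(n^2\ln(n/\varepsilon))$ steps bring $\|d\|$ below $\varepsilon$.

## 4. Rounding and the Complexity Bound.

The operations we count are the four arithmetic operations, comparison, and rounding. Each $x_i$ is stored as a mantissa and a binary exponent, and both count towards its length. To control rounding errors we need a bound on the entries of the iterates.

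**Lemma 1.** *Let $B=QB_0Q^{-1}$, where $B_0=X_0AX_0^{-1}/\rho$ and $Q=\mathrm{diag}(q_1,\dots,q_n)$ is positive. Then no entry of $B$ exceeds $4m+\|p(B)\|_1$.*

**Proof.** By Theorem 2(i), $b_{kl}\le4$ whenever $q_k\le q_l$. So consider an arc $(i,j)$ with $q_i>q_j$. It enters the set $S=\{k:q_k\le q_j\}$, and every arc leaving $S$ has weight at most $4$. Now apply (2.1). □

Put

$$\delta=\frac{\varepsilon}{4n},\qquad N=\Big\lceil\frac1\kappa\ln\frac{4m}{\delta}\Big\rceil=O\Big(n^2\ln\frac n\varepsilon\Big),$$

and let $\eta$ be the largest power of $2$ with $100n^5\eta\le\kappa\delta$. Starting from $X=X_0$, perform the following iteration $N$ times.

(a): Round each entry of $B=XAX^{-1}/\rho$ on $E$ to a nonnegative multiple of $\eta$, with error at most $\eta$. Call the result $\tilde B$.

(b): Let $Z$ be the matrix that Theorem 1 assigns to $\tilde B$.

(c): Replace each $x_i$ by an approximation $x_iz_ie^{\theta_i}$ to $x_iz_i$, where $|\theta_i|\le\eta$.

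We first check convergence. Suppose that $\|p(B)\|\le4m$, and let $B'$ be the next iterate. By Lemma 1, $b_{ij}\le4m(1+\sqrt n)\le8n^3$. Hence

$$\Big|b'_{ij}-\frac{z_i}{z_j}\tilde b_{ij}\Big|\le2\Big(|e^{\theta_i-\theta_j}-1|\,b_{ij}+|b_{ij}-\tilde b_{ij}|\Big)\le2(24n^3\eta+\eta)\le49n^3\eta .$$

Changing one entry by $\tau$ changes $\|p\|$ by at most $2|\tau|$. Theorem 1, applied to $\tilde B$, therefore gives

$$\|p(B')\|\le(1-\kappa)\big(\|p(B)\|+2m\eta\big)+98mn^3\eta\le(1-\kappa)\|p(B)\|+\kappa\delta .$$

By induction, the iterate $B_t$ obtained after $t$ iterations satisfies

$$\|p(B_t)\|\le\delta+(1-\kappa)^t(4m-\delta)\le4m .$$

In particular $\|p(B_N)\|\le2\delta$. By (2.2), $\|d(B_N)\|\le4\sqrt n\,\delta\le\varepsilon$, so Corollary 1 applies.

Next we check the cost. Since $b_{ij}\le8n^3$ and $\ln(1/\eta)=O(\ln\frac n\varepsilon)$, step (a) needs only the exponents and the leading $O(\ln\frac n\varepsilon)$ bits of $a_{ij}$, $x_i$ and $x_j$. In (b), the numbers $p_i$, $D$ and $c_k$ are multiples of $\eta$ of size $n^{O(1)}$, so they and the sets $S_k$ are found exactly. Only the quotients $h_k$ and the products $x_iz_i$ are rounded, and $O(\ln\frac n\varepsilon)$ bits give the accuracy required in (c). An iteration thus costs $O(m)$ operations. It changes each $\log_2x_i$ by at most $2$, so the exponents remain $O(nm(L+1)+N)$ in absolute value. Every number used has $O(\ln\frac n{\varepsilon v})$ bits.

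To return $X$ in the form $\mathrm{diag}(e^{w_i})$, carry out the last step (c) by computing a binary fraction $w_i$ within $\eta$ of $\ln(x_iz_i)$. Write the product as $2^s\xi$ with $1/2\le\xi<1$, and use the series $\ln\xi=-\sum_{k\ge1}(1-\xi)^k/k$, which also gives $\ln2$. For each $i$, the number of terms and the number of bits needed are both $O(\ln\frac n\varepsilon+\ln\ln\frac4v)$.

Finally, put $T=\frac n\varepsilon\ln\frac1v$. Since $n\ge2$ and $v\le1/2$, we have $T\ge2\ln2>1$. Both $\ln\frac n\varepsilon$ and $\ln\ln\frac4v$ are at most $1+\ln T=O(\ln T)$. Adding the cost of Theorem 2 to that of the $N$ iterations proves the following, which contains [9, Theorem 5].

**Theorem 3.** *Let $A$ be an $n\times n$ nonnegative matrix, $n\ge2$, with zero diagonal and with $G_A$ strongly connected. Let $m$, $\sigma$ and $v$ be as in Section 1, and let $\varepsilon\in(0,1)$. Using*

$$O\Big(n^2m\ln\frac n\varepsilon+nm\ln\ln\frac4v\Big),\quad\text{and hence}\quad O\Big(n^2m\ln\Big(\frac n\varepsilon\ln\frac1v\Big)\Big),$$

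*arithmetic operations on $O(\ln\frac n{\varepsilon v})$-bit numbers, one can compute $w_1,\dots,w_n$ such that, for $X=\mathrm{diag}(e^{w_1},\dots,e^{w_n})$, the matrix $XAX^{-1}$ is balanced to the relative error $\varepsilon$ and to the absolute error $\sigma\varepsilon$.* □
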